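# Oracle estimation in pooled nested case–control studies with many small cohorts: an entropy threshold and the exact conditional information bound

Claude

*Autonomous unpublished manuscript*

## Summary

Each cohort added to a pooled nested case–control (NCC) study brings its own coefficients for the $q$ covariates with heterogeneous effects. Liu *and others* (2013) proved an oracle property for a fixed number of cohorts. We let both the number of cohorts and their average number of cases diverge, and determine how small the cohorts can be. We assume a fixed number of bounded, non-degenerate covariates, of which the heterogeneous ones are continuous. We also assume bounded coefficients, at least one non-vanishing homogeneous effect, and no cohort much larger than the average. We use the $n$ matched sets kept by a thinning step, which discards a vanishing fraction when the disease is rare.

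First, we derive the exact information bound for the homogeneous effects, conditional on the covariates in the matched sets. When this information is of order $n$ and minimum-signal conditions hold, a new estimator attains the bound and consistently identifies null, homogeneous, and heterogeneous effects. Second, we show that a cohort passes from giving none of its oracle information to giving all of it as the entropy of its case labels crosses $q\log\log n$. The transition follows an explicit Gaussian formula. In particular, the oracle property allows a number of cohorts that is nearly doubly exponential in the number of cases per cohort.

*Keywords*: Conditional likelihood; Entropy; Heterogeneity; Incidental parameters; Nested case–control sampling; Oracle property; Pooled studies.

## 1. Introduction

A single cohort yields few cases of a rare cancer, so a consortium gains precision mainly by recruiting more cohorts or centers. Some risk factors act alike everywhere, while the effects of others vary between populations. In such a study the number of parameters can grow almost as fast as the number of cases.

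Our starting point is the work of Liu *and others* (2013), who analyzed inflammation markers and ovarian cancer in three NCC studies. Their composite adaptive group lasso separates null, homogeneous, and heterogeneous effects. Their Theorem 2.2 establishes estimation consistency, selection consistency, and the oracle property when the number $K$ of cohorts is fixed. Cheng *and others* (2015) studied the same classification for full cohorts, and Cai *and others* (2022) treated high-dimensional regression from summary statistics.

When $K$ is comparable with the average number $\bar\nu$ of cases per cohort, a different obstacle appears. Likelihood estimators of common effects then generally have a bias as large as their standard error, even if the true model is known (Neyman and Scott, 1948; Li *and others*, 2003). Conditioning on a sufficient statistic (Andersen, 1970) does not help with continuous markers, because the sum of a marker over the cases reveals who the cases are.

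In stratified and panel models, first-order corrections permit $K=o(\bar\nu^3)$ (Sartori, 2003; Hahn and Newey, 2004). Higher-order orthogonal scores permit any fixed power of $\bar\nu$ (Bonhomme *and others*, 2024). Dhaene and Weidner (2023), extending Bonhomme (2012), construct nearly unbiased estimating functions for discrete outcomes, and Beyhum *and others* (2026) give corrections of infinite order for average effects. To our knowledge, this literature identifies neither the smallest cohort size that allows efficient estimation of common effects nor the information available near that size.

In this article, we answer both questions for pooled NCC studies, conditionally on the covariates in the matched sets and under conditions (C1)–(C4) below. Suppose that cohort $k$ has $\nu_k$ matched sets, and let $H_k$ be the Shannon entropy of the labels that say which member of each set is the case. The deciding quantity is
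$$z_k=\frac{H_k-q\log\log n}{\sqrt{\nu_k}},\qquad n=\sum_k\nu_k. \tag{1.1}$$
The cohort supplies all of its oracle information if $z_k\to\infty$, a vanishing fraction if $z_k\to-\infty$, and an explicit part in between. One estimator attains the resulting bound whenever the total information is of order $n$. A sufficient growth condition for the oracle property is $\log\log K=o(\bar\nu)$.

Section 2 presents the estimator and its properties. Section 3 evaluates the bound in a special case, and Section 4 discusses its scope. Proofs are in the Appendix.

## 2. Approximate conditioning for pooled NCC studies

The $K$ cohorts are independent. Subjects in cohort $k$ are independent and identically distributed, with hazard $\lambda_{0k}(t)\exp\{\beta_k^\top Z(t)\}$ given a $p$-dimensional external covariate path. Censoring is independent of failure given that path. At each failure time, $m\ge1$ controls are sampled without replacement from the rest of the risk set.

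Matched sets obtained in this way are slightly dependent, and with very many cohorts a slight error in each could accumulate. We remove the dependence exactly by thinning, in the spirit of designs that do not reuse controls (Prentice, 1986).

Process the sets of a cohort in time order, and call a subject *used* once it belongs to a retained set. Just before time $t$, let $N(t)$ be the number at risk, $N^\circ(t)$ the number of unused subjects at risk, and $R(t)$ the number of retained sets. Discard a set that contains a used subject. Retain any other set with probability
$$\binom{N(t)-1}{m}\Big/\binom{N^\circ(t)+mR(t)-1}{m}. \tag{2.1}$$
This is at most one because $N(t)\le N^\circ(t)+mR(t)$.

List the members of the $i$th retained set of cohort $k$ in random order. Denote their covariates by $Z_{ki0},\dots,Z_{kim}$ and the position of the case by $Y_{ki}$. We call the collection of all $Z_{kir}$ the *design*. Let $F_{kt}$ be the law of $Z(t)$ among subjects at risk at $t$.

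**Proposition 2.1** *Given their numbers and times, the retained sets are independent. In a set formed at time $t$, the members are independent, the controls have law $F_{kt}$, and the case has law proportional to $e^{\beta_k^\top z}F_{kt}(dz)$. Hence, given also the design, the labels are independent with*
$$P(Y_{ki}=r)=\frac{\exp(\beta_k^\top Z_{kir})}{\sum_{r'=0}^m\exp(\beta_k^\top Z_{kir'})}. \tag{2.2}$$
*If covariates and coefficients are bounded, a set formed at time $t$ is discarded with conditional probability at most $CR(t)/N(t)$.*

Thus few sets are lost when the cases are a small fraction of the risk sets. From now on we condition on the numbers $\nu_k\ge1$ and the times of the retained sets. Put $\bar\nu=n/K$ and $w_k=\nu_k/n$. Let $l_k$ be the log likelihood of (2.2) in cohort $k$, which is the usual log partial likelihood of its retained sets. The results below use only (2.2), so they also apply to independently sampled matched sets.

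### 2.1 *Finding the heterogeneous effects*

Let $\tilde\beta_k$ maximize $l_k$ over $|\beta|\le C_0+1$, where $C_0$ is a known bound on the coefficients. Measure the heterogeneity of covariate $j$ by
$$\tau_j^2=\sum_kw_k\Big(\beta_{jk}-\sum_{k'}w_{k'}\beta_{jk'}\Big)^2 .$$
Compute $\tilde\tau_j$ in the same way from the $\tilde\beta_k$, and declare covariate $j$ heterogeneous if $\tilde\tau_j>\lambda_1$.

Write $Z=(X,W)$ and $\beta_k=(\theta,\gamma_k)$. Here $W$ holds the $q$ heterogeneous covariates, and $X$ holds the $d=p-q$ homogeneous or null ones. The procedure uses the estimated partition, and the theorems refer to the true one. Our initial estimator is $\theta^{(0)}=\sum_kw_k\tilde\theta_k$.

### 2.2 *Estimating and selecting the homogeneous effects*

For a possible label vector $y\in\{0,\dots,m\}^{\nu_k}$, define the totals
$$Z_k(y)=(X_k(y),W_k(y))=\sum_iZ_{kiy_i}.$$
Partition $\mathbb R^q$ into cubes of side $1/\nu_k$. Let $\mathcal V_k$ consist of the functions $y\mapsto f(W_k(y))$, where on each cube $f$ is a polynomial of total degree at most $D=\lceil\log n\rceil$. Regress $X_k(\cdot)$ on $\mathcal V_k$ by least squares over all $y$, with weights $\exp\{\theta^\top X_k(y)\}$. Call the residual $g_k(\theta;y)$, and set
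$$U(\theta)=\sum_kg_k(\theta;Y_k). \tag{2.3}$$
This is a version of the projected score of Small and McLeish (1989) and Waterman and Lindsay (1996). Fitting within cubes removes the need to estimate $\gamma_k$, and the degree may be exponentially large in $\nu_k$.

We take Newton steps on successively finer grids, using Le Cam's discretization device (van der Vaart, 1998, Section 5.7). Put $h_s=2^{-s}\max(\bar\nu^{-1},n^{-1/2})$, and let $s^*$ be the first $s\ge0$ with $h_s\le n^{-1/2}$. For $s=0,\dots,s^*$, round $\theta^{(s)}$ to a nearest point $\bar\theta^{(s)}$ of $h_s\mathbb Z^d$ and compute
$$\theta^{(s+1)}=\bar\theta^{(s)}+\hat I^{-1}U(\bar\theta^{(s)}),\qquad \hat I=\sum_kg_k(\bar\theta^{(0)};Y_k)^{\otimes2}, \tag{2.4}$$
where $v^{\otimes2}=vv^\top$. Denote the last iterate by $\check\theta$.

We select the coordinates with $|\check\theta_j|>\lambda_2$. Using a quadratic approximation as in Wang and Leng (2007), we let $\hat\theta$ minimize $(\theta-\check\theta)^\top\hat I(\theta-\check\theta)$ among vectors supported on those coordinates. Finally, $\hat\gamma_k$ maximizes $l_k(\hat\theta,\gamma)$ over $|\gamma|\le C_0+1$.

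### 2.3 *Theoretical properties*

The numbers $p$ and $m$ and the three classes of covariates are fixed, with $q\ge1$. The subscript $a$ denotes the non-zero coordinates of $\theta$. For a constant $C_0\ge1$, we use the following conditions.

- **(C1)** $K\to\infty$, $\bar\nu\to\infty$, and $\max_k\nu_k\le C_0\bar\nu$.
- **(C2)** The covariates of different sets are independent, and $|Z_{kir}|\le C_0$. For $r\ne r'$, $E(Z_{kir}-Z_{kir'})^{\otimes2}\ge C_0^{-1}\mathrm{Id}$, and $W_{kir}-W_{kir'}$ has a Lebesgue density bounded by $C_0$.
- **(C3)** $\limsup\max_k|\beta_k|\le C_0$ and $\liminf|\theta|>0$.
- **(C4)** $\sqrt{\bar\nu}\lambda_1\to\infty$ and $\sqrt n\lambda_2\to\infty$. Also $\tau_j/\lambda_1\to\infty$ for each heterogeneous covariate, and $|\theta_j|/\lambda_2\to\infty$ for each non-zero $\theta_j$.

By Proposition 2.1, (C2) holds if, uniformly in $k$ and $t$, $F_{kt}$ has bounded support, covariance bounded below, and a bounded density for $W$. We assume no distribution for the $\gamma_k$.

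Let $\Sigma_k$ be the covariance matrix of $Z_k(Y_k)$ under (2.2), and let $H_k$ be the entropy of $Y_k$ in natural logarithms. Put $\Lambda=q\log\log n$. For $G=(G_X,G_W)\sim N(0,\Sigma_k)$, define $A_k=\{\beta_k^\top G<H_k-\Lambda\}$ and
$$J_k=\operatorname{var}(G_X\mid G_W),\qquad I_k=E\{1_{A_k}\operatorname{var}(G_X\mid G_W,1_{A_k})\}. \tag{2.5}$$
Set $J=\sum_kJ_k$ and $I=\sum_kI_k$. The matrix $J_{aa}^{-1}$ is the oracle variance: it is the block for $\theta_a$ in the inverse information of the true model. The next two theorems show that the information actually available is $I$.

The Appendix defines a set $\Omega_n$ of designs that does not depend on the values of the coefficients. Under (C1) and (C2), $P(\Omega_n)\to1$. The following statements hold conditionally on the design, along every sequence of designs in $\Omega_n$.

**Theorem 2.1** *Assume (C1)–(C4) and $\liminf\lambda_{\min}(I/n)>0$. Then:*

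*(a. Estimation consistency) $\hat\theta-\theta=O_p(n^{-1/2})$ and $\sum_kw_k|\hat\gamma_k-\gamma_k|^2=O_p(\bar\nu^{-1})$.*

*(b. Selection consistency) With probability tending to one, every covariate is correctly classified as null, homogeneous, or heterogeneous.*

*(c. Limit law) $\hat I=I+o_p(n)$ and $I_{aa}^{1/2}(\hat\theta_a-\theta_a)\to_dN(0,\mathrm{Id})$. Also, $\Sigma_{k,WW}^{1/2}(\hat\gamma_k-\gamma_k)\to_dN(0,\mathrm{Id})$ along any sequence of cohorts with $\nu_k\to\infty$ and $\liminf\lambda_{\min}(\Sigma_k/\nu_k)>0$.*

Call a sequence of parameters $(\theta',\gamma_1',\dots,\gamma_K')$ *local* if $\theta'$ vanishes outside $a$, $\theta'-\theta=O(n^{-1/2})$, and $\max_k|\gamma_k'-\gamma_k|=o(\bar\nu^{-1/2})$. Each cohort-specific effect thus moves by a vanishing fraction of its standard error. An estimator $\theta_a^\dagger$ is *regular with variance $V$* if $\sqrt n(\theta_a^\dagger-\theta_a')\to_dN(0,V)$ along every local sequence.

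**Theorem 2.2** *Assume (C1)–(C3). The following bounds hold in model (2.2), even for estimators that know the three classes of covariates.*

*(a. Information bound) If $I_{aa}/n\to I_\infty$ and an estimator is regular with variance $V$, then $I_\infty$ is non-singular and $V\ge I_\infty^{-1}$. Under the conditions of Theorem 2.1, $\hat\theta_a$ is regular and attains equality.*

*(b. Loss of the root-$n$ rate) If $I=o(n)$, then for every estimator $\theta_a^\dagger$ and every $M$ there is a local sequence along which*
$$\liminf P(\sqrt n|\theta_a^\dagger-\theta_a'|>M)\ge1/2 .$$

**Corollary 2.1** (Oracle property) *Assume (C1)–(C4). An estimator satisfying $J_{aa}^{1/2}(\theta_a^\dagger-\theta_a')\to_dN(0,\mathrm{Id})$ along every local sequence exists if and only if*
$$\sum_kw_k1\{z_k\le M\}\to0\quad\text{for every }M. \tag{2.6}$$
*In that case $\hat\theta_a$ is such an estimator, and Theorem 2.1 holds with $J$ in place of $I$. If instead $\sum_kw_k1\{z_k\ge-M\}\to0$ for every $M$, then $I=o(n)$.*

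We have $c\nu_k\le H_k\le\nu_k\log(m+1)$ for a constant $c>0$. Hence (2.6) holds whenever $\log\log K=o(\bar\nu)$. In the other direction, Theorem 2.2(b) applies whenever $\max_k\nu_k\le(1-\varepsilon)q\log\log n/\log(m+1)$ for a fixed $\varepsilon>0$.

Formula (2.5) has a simple interpretation. The proofs show that small variations of the $\gamma_k$ can imitate polynomials in $W_k(y)$ of degree almost $\log n$. Such polynomials can isolate label vectors whose probability is well above $(\log n)^{-q}$, so these vectors say nothing about $\theta$. Less probable vectors are too crowded to be isolated. The event $A_k$ is the Gaussian approximation to the event that $Y_k$ is one of the less probable vectors.

## 3. Numerical values of the bound

Suppose that $\Sigma_k$ is non-singular. Put $B_k=\Sigma_{k,XW}\Sigma_{k,WW}^{-1}$ and
$$\zeta=\frac{H_k-\Lambda-(\gamma_k+B_k^\top\theta)^\top G_W}{(\theta^\top J_k\theta)^{1/2}} .$$
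The vector $G_X-B_kG_W$ is $N(0,J_k)$ and independent of $G_W$. The event $A_k$ truncates its standardized inner product with $\theta$ at $\zeta$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. The variance of a truncated normal variable gives
$$I_k=\Phi\Big\{\frac{H_k-\Lambda}{(\beta_k^\top\Sigma_k\beta_k)^{1/2}}\Big\}J_k-E\Big[\phi(\zeta)\Big\{\zeta+\frac{\phi(\zeta)}{\Phi(\zeta)}\Big\}\Big]\frac{(J_k\theta)^{\otimes2}}{\theta^\top J_k\theta}. \tag{3.1}$$
The expectation is positive, so the loss is greatest in the direction of $\theta$. Table 1 evaluates (3.1) when $\gamma_k+B_k^\top\theta=0$, in which case $\zeta$ is constant. Its entries are values of the formula, not simulation results.

**Table 1.** *Fraction $u^\top I_ku/u^\top J_ku$ of the oracle information*

| $\zeta$ | −2 | −1 | 0 | 1 | 2 | 3 |
|---|---|---|---|---|---|---|
| $u^\top J_k\theta=0$ | 0.023 | 0.159 | 0.500 | 0.841 | 0.977 | 0.999 |
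| $u=\theta$ | 0.003 | 0.032 | 0.182 | 0.530 | 0.866 | 0.985 |

At $H_k=q\log\log n$, the two fractions are exactly $1/2$ and $1/2-1/\pi$.

## 4. Discussion

We have extended the oracle theory for pooled NCC studies from a fixed number of cohorts to the full range that conditional inference allows under (C1)–(C4). The extension uses a new estimator, and we make no such claim for the composite lasso. It covers the homogeneous effects and the individual cohort-specific effects. We do not claim the root-$n$ rate for the average of a heterogeneous effect over cohorts, nor that the signal condition on $\tau_j$ is optimal.

The lower bound concerns the conditional experiment (2.2), in which the partial likelihood is the full likelihood. Its unfavorable coefficients depend on the design. It does not rule out gains from modeling the covariate distribution, or from requiring validity only on average over designs. Continuity of $W$ also matters, since exact conditioning is informative for binary $W$.

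Computing $g_k$ involves $(m+1)^{\nu_k}$ label vectors. This is a power of $\log n$ near the threshold and a power of $n$ when $\nu_k=O(\log n)$. Larger cohorts can be cut into pieces, and the theorems then apply with the pieces as cohorts. Because $\log\log n$ grows so slowly, the threshold should not be read as a finite-sample rule for study planning.

## Appendix: Proofs

Positive constants $c$ and $C$ do not depend on $n$ or $k$ and may change from line to line.

The collision argument below adapts the use of subset sums as hash functions (Impagliazzo and Naor, 1996). Splitting outcomes by their probability is standard in second-order information theory (Hayashi, 2008). The localized polynomials are needle polynomials (Kroó and Swetits, 1992). Hiding a common parameter by mixing over incidental parameters follows Chamberlain (2010).

We also use a theorem of Wongkew (1993), in the following form. Let a non-zero polynomial on $\mathbb R^q$ have degree at most $D$. The points within distance $\delta$ of its zeros in a ball of radius $\varrho$ form a set of volume at most $C_q\sum_{j=1}^q(D\delta)^j\varrho^{q-j}$.

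### A.1 *Proof of Proposition 2.1*

Condition on the complete cohort data and on earlier sampling. When an unused subject fails, any specified eligible group of controls is sampled and retained with probability $1/\binom{N^\circ+mR-1}{m}$. This probability, and the probability of retaining nothing, depend only on $N^\circ$ and $R$. A failure of a used subject never produces a retained set.

Define the *skeleton* to consist of the membership, case, and time of each retained set, together with the follow-up time and status of each subject who is never used. The skeleton determines $N^\circ(\cdot)$, $R(\cdot)$, and all failures of unused subjects.

The joint law of the skeleton and the retained covariates is therefore a function of the skeleton times one factor for each used subject. With $T$ denoting follow-up time, the factor is $P(T\ge t)F_{kt}(dz)$ for a control at time $t$. For a case it is $\lambda_{0k}(t)e^{\beta_k^\top z}P(T\ge t)F_{kt}(dz)\,dt$. This gives the stated conditional law, which depends on the skeleton only through the times of the sets. Bayes' formula gives (2.2).

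With bounded hazard ratios, the failing subject is used with probability at most $CmR/N$. If the failing subject is unused, the set is retained with probability
$$\binom{N^\circ-1}{m}\Big/\binom{N^\circ+mR-1}{m}\ge1-\frac{m^2R}{N-1}.\qquad\square$$

### A.2 *The set of designs*

Fix a cohort and drop the index $k$. Let $\mathbb B=\{|\beta|\le2C_0+2\}$. For $\beta\in\mathbb B$, the probabilities in (2.2) lie in $[c,1-c]$. Define
$$S(y)=\frac{Z(y)-EZ(Y)}{\sqrt\nu},\qquad \iota(y)=-\log P(y)=\Lambda+\sqrt\nu\{z-\beta^\top S(y)\}. \tag{A.1}$$
Then $c\nu\le\iota(y)\le C\nu$, and every moment of $S=S(Y)$ is bounded. With $e_i=Z_{i0}-Z_{i1}$, there is $c_1\in(0,1/2]$ such that
$$|E\exp(\mathrm iv^\top Z_{iY_i})|^2\le1-c_1(1-\cos v^\top e_i)\qquad(\beta\in\mathbb B). \tag{A.2}$$

Put
$$b=\lfloor\nu^{1/4}\rfloor,\qquad\delta_0=\frac{e^{-b}}{\log n},\qquad\delta_1=\frac{\Lambda^6}{\log n},\qquad u_0=\frac1{6C_0}.$$
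The superscript $(1)$ refers to the first $b$ sets, and $(2)$ to the remaining sets. Define
$$\operatorname{Col}(\delta)=\sup_{\beta\in\mathbb B}\sum_{y\ne y'}P_\beta(y)P_\beta(y')1\{|W(y)-W(y')|\le2\delta\},$$
and define $\operatorname{Col}^{(2)}$ in the same way from the second block.

Partition $\mathbb R^p$ into cubes $Q$ of side $1/\nu$. At most $C\nu^{2p}$ of them contain a value of $Z^{(2)}$. Let $f_Q$ be the sum, over all $y^{(2)}$ with $Z^{(2)}(y^{(2)})\in Q$, of the uniform density on the ball of radius $\delta_0$ about $W^{(2)}(y^{(2)})$. Let
$$\rho(u)=\prod_{i\le b}\big[1-c_1\{1-\cos u^\top(W_{i0}-W_{i1})\}\big].$$
Writing $\mathcal F$ for the Fourier transform, we call the cohort *good* if the following hold, with $c_2$ chosen below.

- **(G1)** $\sum_ie_i^{\otimes2}\ge\nu\,\mathrm{Id}/(2C_0)$.
- **(G2)** $\operatorname{Col}(\delta_1)\le\nu^{p+1}\delta_1^q$ and $\operatorname{Col}^{(2)}(\delta_0)\le\nu^{p+1}\delta_0^q$.
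- **(G3)** For every $Q$, $\int_{|u|\ge u_0}\rho|\mathcal Ff_Q|^2\le e^{-c_2b}\int|\mathcal Ff_Q|^2$.

By Hoeffding's inequality, (G1) fails with probability at most $Ce^{-c\nu}$.

For (G2), fix $\beta$, draw the design, and then draw two conditionally independent label vectors from $P_\beta$. Given both label vectors, the sets are still independent, and each has density at most $C$ relative to its original law. If the labels differ in some set, the difference of the two totals therefore has a bounded density. So the sum defining $\operatorname{Col}(\delta)$ has expectation at most $C\delta^q$.

A $1/\nu$-net of $\mathbb B$ needs at most $C\nu^p$ points, and $P_\beta\le CP_{\beta'}$ when $|\beta-\beta'|\le1/\nu$. Hence $E\operatorname{Col}(\delta)\le C\nu^p\delta^q$, and the same holds for the second block. Thus (G2) fails with probability at most $C/\nu$.

For (G3), the set $\{|t|\le2C_0:\cos u^\top t>1-\eta\}$ has volume at most $C\sqrt\eta$, uniformly in $|u|\ge u_0$. By (C2), there is therefore $c_2>0$ with $E\rho(u)\le e^{-2c_2b}$ for these $u$. Since $\rho$ is independent of all the $f_Q$, Markov's inequality shows that (G3) fails with probability at most $C\nu^{2p}e^{-c_2b}$.

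A cohort is thus good with probability at least $1-C/\nu_k$. Let $\Omega_n$ be the event that
$$\sum_{k:\ \text{(G1) fails}}\nu_k\le CK,\qquad\sum_{k\text{ not good}}\nu_k\le K\sqrt{\bar\nu}. \tag{A.3}$$
The first sum has independent terms with bounded means and variances. The second has expectation at most $CK$. For a large enough constant in (A.3), $P(\Omega_n)\to1$.

Call a cohort *typical* if it is good and $\nu_k\ge\bar\nu^{3/4}$. On $\Omega_n$, the other cohorts contain $o(n)$ sets, so they contribute $o(n)$ to $I$ and $J$. Under (G1), $c\nu\,\mathrm{Id}\le\Sigma\le C\nu\,\mathrm{Id}$ throughout $\mathbb B$. In particular, $B_k$ is bounded for such cohorts, and $J\ge cn\,\mathrm{Id}$ for large $n$.

Also $J_k=\min_B\operatorname{var}(X_k-BW_k)$ in the matrix order. Evaluating at $B_k$ shows that restoring $o(n)$ sets lost by thinning would change $J$ by only $o(n)$.

### A.3 *The estimating function*

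**Lemma A.1** *For every design and every $(\theta,\gamma)\in\mathbb B$, $E|g(\theta;Y)|^2\le C\nu$. For large $n$, also $|Eg(\theta;Y)|\le n^{-2}$.*

*Proof.* Let $W^\circ(y)$ be the center of the cube containing $W(y)$, and put
$$\pi(y)=P(y)\exp[-\gamma^\top\{W(y)-W^\circ(y)\}].$$
Within each cube, $\pi$ is proportional to $e^{\theta^\top X}$. The fit is made cube by cube, so $g=X-\Pi X$, where $\Pi$ is the orthogonal projection on $\mathcal V$ in $L^2(\pi)$. Moreover,
$$e^{-C/\nu}\le\pi/P\le e^{C/\nu}. \tag{A.4}$$
Since $\mathcal V$ contains the constants, $E|g|^2\le CE|X-EX|^2\le C\nu$.

Next, $Eg=\sum_y\pi g\exp\{\gamma^\top(W-W^\circ)\}$. The Taylor polynomial of degree $D$ of this exponential belongs to $\mathcal V$, so it contributes zero. Therefore $|Eg|\le\sqrt\nu\,C^{D+1}/(D+1)!$, which is at most $n^{-2}$ for large $n$. $\square$

We now describe the limit of $g$. Let $x=(\Gamma,\beta,z)$ range over the compact set on which $c\,\mathrm{Id}\le\Gamma\le C\,\mathrm{Id}$, $\beta\in\mathbb B$, $|\theta|\ge c$, and $z\in[-\infty,\infty]$. From here on, $G\sim N(0,\Gamma)$. Define
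$$\mu_x(t)=E(G_X\mid G_W=t,\ \beta^\top G<z),\qquad\psi_x(s)=1\{\beta^\top s<z\}\{s_X-\mu_x(s_W)\},$$
with $\mu_x=\psi_x=0$ when $z=-\infty$.

Let $B$ and $J_\Gamma$ be the regression matrix and residual covariance of $G_X$ on $G_W$, and put $\varsigma^2=\theta^\top J_\Gamma\theta$. For $z>-\infty$,
$$\mu_x(t)=Bt-\frac{J_\Gamma\theta}{\varsigma}\,\frac{\phi(\zeta)}{\Phi(\zeta)},\qquad\zeta=\frac{z-(\gamma+B^\top\theta)^\top t}{\varsigma}.$$
If $\beta^\top s<z$ and $t=s_W$, then $\zeta\ge-C|s|$. Also $\phi(\zeta)/\Phi(\zeta)\le1+\max(-\zeta,0)$. Consequently:

- $|\psi_x(s)|\le C(1+|s|)$;
- $\psi_x(s)$ is jointly continuous in $(x,s)$ wherever $\beta^\top s\ne z$;
- $E\{\psi_x(G)\mid G_W\}=0$ and $E\psi_x(G)G_X^\top=E\psi_x(G)^{\otimes2}$.

By dominated convergence, $E\psi_x(G)^{\otimes2}$ is continuous in $x$. It equals $J_\Gamma$ at $z=\infty$ and zero at $z=-\infty$.

For a good cohort, put $x=(\Sigma/\nu,\beta,z)$ and $g^*(y)=\sqrt\nu\,\psi_x(S(y))$. Then $I_k=\nu E\psi_x(G)^{\otimes2}$. Let $\mathcal D=[-2C_0\nu,2C_0\nu]^q$ and $D_1=\lfloor\log n/\Lambda^2\rfloor$.

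**Lemma A.2** *Consider any sequence of good cohorts with $\nu\to\infty$ and coefficients satisfying (C3).*

*(i) There are vector polynomials $F$ of degree at most $D_1$ with $E|X-F(W)-g^*|^2=o(\nu)$. When $\nu\le C_0\Lambda^2$, they can be chosen with $|F|\le\log n$ on $\mathcal D$.*

*(ii) $\sup\{|E(g^*f)|:f\in\mathcal V,\ Ef^2\le1\}=o(\sqrt\nu)$.*

*(iii) $E|g(\theta;Y)-g^*|^2=o(\nu)$.*

*Proof.* It suffices to work along subsequences on which $x$ converges to some $(\Gamma_\infty,\beta_\infty,z_\infty)$. Write $G$, $\mu$, and $\psi$ for the objects at the limit. By the central limit theorem and the properties above, $(S,g^*/\sqrt\nu)$ converges in law to $(G,\psi(G))$, with all moments bounded.

*Part (i).* If $z_\infty=\infty$, take $F$ to be the linear regression of $X$ on $W$. Otherwise $\nu\le C\Lambda$. Fix $\varepsilon>0$. Polynomials are dense in Gaussian $L^2$, so we can fix a polynomial $\mu^\circ$ with $E|\mu(G_W)-\mu^\circ(G_W)|^2\le\varepsilon$. Constants in this part may depend on $\mu^\circ$. Put $F_0(t)=EX+\sqrt\nu\,\mu^\circ\{(t-EW)/\sqrt\nu\}$. Then $|F_0|\le\Lambda^C$ on $\mathcal D$, and (A.1) gives
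$$E\big|1\{\iota>\Lambda\}\{X-F_0(W)\}-g^*\big|^2\le\{\varepsilon+o(1)\}\nu. \tag{A.5}$$

Let $\mathcal H=\{y:\iota(y)\le\Lambda-\Lambda^{1/3}\}$, which has at most $e^\Lambda$ elements. We claim that
$$P(\Lambda-\Lambda^{1/3}<\iota\le\Lambda)\to0. \tag{A.6}$$
If $z_\infty$ is finite, then $\nu\asymp\Lambda$ and $(\iota-\Lambda)/\sqrt\nu$ has a non-degenerate normal limit. If $z_\infty=-\infty$, pass to a further subsequence on which either $\Lambda^{1/3}=O(\sqrt\nu)$ or $\nu=o(\Lambda^{2/3})$. In the first case $(\iota-\Lambda+\Lambda^{1/3})/\sqrt\nu\to-\infty$ in probability. In the second, $\iota\le C\nu=o(\Lambda)$. This proves (A.6).

Let $\mathcal C$ be the set of $y$ for which some $y'\in\mathcal H\setminus\{y\}$ has $|W(y)-W(y')|\le2\delta_1$. By (G2),
$$P(\mathcal C)\le e^{\Lambda-\Lambda^{1/3}}\operatorname{Col}(\delta_1)\le\Lambda^Ce^{-\Lambda^{1/3}}. \tag{A.7}$$

Let $\varrho\le C\Lambda$ be the diameter of $\mathcal D$. Put $\eta=\delta_1/\varrho$ and $L=\lfloor D_1/2\rfloor$. With $T_L$ the Chebyshev polynomial, define
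$$\mathsf N(t)=\frac{T_L(1+\eta^2-|t|^2/\varrho^2)}{T_L(1+\eta^2)} .$$
Then $\mathsf N(0)=1$, and $|\mathsf N(t)|\le1$ for $|t|\le\varrho$. Since $T_L(1+\eta^2)\ge(1+\eta)^L/2$ and $L\eta\ge c\Lambda^3$, we have $|\mathsf N(t)|\le e^{-c\Lambda^3}$ for $\delta_1\le|t|\le\varrho$. Set
$$F(t)=F_0(t)+\sum_{y\in\mathcal H\setminus\mathcal C}\{X(y)-F_0(W(y))\}\,\mathsf N(t-W(y)).$$
The centers in this sum are more than $2\delta_1$ apart. At each $t\in\mathcal D$, at most one center is within $\delta_1$, and the other terms total at most $\Lambda^Ce^{\Lambda-c\Lambda^3}$. Hence $|F|\le\Lambda^C\le\log n$ on $\mathcal D$ for large $n$. Uniformly over $y\notin\mathcal C$,
$$X-F(W)=1\{y\notin\mathcal H\}\{X-F_0(W)\}+o(1).$$
By (A.5)–(A.7) and the bounded moments of $\{X-F_0(W)\}/\sqrt\nu$, the error in (i) is at most $\{\varepsilon+o(1)\}\nu$. Since $\varepsilon$ is arbitrary, (i) follows.

*Part (ii).* We treat one coordinate of $g^*$ at a time. If $z_\infty=-\infty$, then $E|g^*|^2=o(\nu)$ and the claim is immediate. Assume that $z_\infty>-\infty$.

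Let $\mathcal E$ be the class of sets $\{t:f(t)>v\}$, where $f$ is a piecewise polynomial as in the definition of $\mathcal V$. It includes $\mathbb R^q$. We first show that
$$\sup_{O\in\mathcal E}|E\{g^*1_O(W)\}|=o(\sqrt\nu). \tag{A.8}$$
Fix $\varepsilon>0$. Choose a smooth $\psi^\circ$, with compact support in $\{\beta_\infty^\top s<z_\infty\}$, such that $E|\psi^\circ(G)-\psi(G)|^2\le\varepsilon^2$. Constants in this part may depend on $\psi^\circ$. We have $E|g^*/\sqrt\nu-\psi^\circ(S)|\le\varepsilon+o(1)$ and $E|E\{\psi^\circ(G)\mid G_W\}|\le\varepsilon$. It is enough to bound $|E\psi^\circ(S)1_O(W)|$ by $\varepsilon+o(1)$, uniformly in $O$.

*Step 1: a smoothed measure.* For each occupied cube $Q$, choose a label vector $y_Q$ whose second-block total lies in $Q$. Put $c_Q=\psi^\circ(S(y_Q))P^{(2)}(y_Q^{(2)})$. If the second-block total of $y$ lies in $Q=Q(y)$, then $|S(y)-S(y_Q)|\le Cb/\sqrt\nu$, and the two second-block probabilities have ratio $1+O(1/\nu)$. Hence
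$$\sum_y\big|P^{(1)}(y^{(1)})c_{Q(y)}-\psi^\circ(S(y))P(y)\big|\to0. \tag{A.9}$$

If $c_Q\ne0$, the support of $\psi^\circ$ and (A.1) give $\iota(y_Q)\ge\Lambda+c\sqrt\nu$. For large $\nu$, every $y^{(2)}$ belonging to that cube then has probability at most $\exp(-\Lambda-c\sqrt\nu+Cb)\le\delta_0^q$. Put $\bar f=\sum_Q|c_Q|f_Q$. Separating equal from unequal pairs of label vectors and using (G2),
$$\|\bar f\|_2^2\le C\delta_0^{-q}\{\delta_0^q+\operatorname{Col}^{(2)}(\delta_0)\}\le C\nu^{p+1}. \tag{A.10}$$
Let $\sigma$ be the convolution of $\sum_Qc_Qf_Q$ with the law of $W^{(1)}$. It is supported in a ball $\mathcal K$ of radius $C\sqrt\nu$ about $EW$.

*Step 2: smoothing hardly changes the mass of $O$.* Suppose that moving a possible value of $W$ by at most $\delta_0$ changes its membership of $O=\{f>v\}$. The new point is then within $\delta_0$ of a face of a cube, or of a zero in that cube of a non-constant piece of $f-v$.

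At most $C\nu^{2q}$ cubes are involved. By Wongkew's theorem, such points form a set of volume at most $C\nu^{2q}D\delta_0\le C\nu^{2q}e^{-b}$. Convolution with a probability law does not increase the $L^2$ norm. So (A.9), (A.10), and the Cauchy–Schwarz inequality give
$$\sup_{O\in\mathcal E}\Big|E\psi^\circ(S)1_O(W)-\int_O\sigma\Big|\to0 .$$
It remains to prove that $\limsup\|\sigma\|_1\le\varepsilon$.

*Step 3: high frequencies.* Fix a Schwartz function $\kappa$ such that $0\le\mathcal F\kappa\le1$, $\mathcal F\kappa=1$ on $|u|\le u_0$, and $\mathcal F\kappa=0$ on $|u|\ge2u_0$. By Plancherel's identity, (A.2), and (G3),
$$\|\sigma-\sigma*\kappa\|_2\le e^{-c_2b/2}\sum_Q|c_Q|\,\|f_Q\|_2\le C\nu^{2p}e^{-c_2b/2}\|\bar f\|_2 .$$
This decays faster than every power of $\nu$, so $\|\sigma\|_1\le\int_{\mathcal K}|\sigma*\kappa|+o(1)$. By (A.9) and $\delta_0\to0$, the function $\sigma*\kappa$ is within $o(1)$ in $L^1$ of $\sigma_0(t)=E\{\psi^\circ(S)\kappa(t-W)\}$.

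*Step 4: low frequencies.* The function $t\mapsto\nu^{q/2}\sigma_0(EW+\sqrt\nu t)$ has Fourier transform
$$(\mathcal F\kappa)(u/\sqrt\nu)\,E\{\psi^\circ(S)e^{\mathrm iu^\top S_W}\}. \tag{A.11}$$
This converges pointwise to $E\{\psi^\circ(G)e^{\mathrm iu^\top G_W}\}$ and vanishes for $|u|\ge2u_0\sqrt\nu$.

By (A.2) and (G1), $|Ee^{\mathrm iv^\top S}|\le e^{-c|v|^2}$ for $|v|\le3u_0\sqrt\nu$. Write $\psi^\circ$ as a Fourier integral, and split that integral at $|v|=|u|/2$. This bounds (A.11) in absolute value by
$$Ce^{-c|u|^2}+C\int_{|v|>|u|/2}|\mathcal F\psi^\circ(v)|\,dv,$$
which is integrable in $u$. By dominated convergence and Fourier inversion, the rescaled function converges uniformly to $E\{\psi^\circ(G)\mid G_W=t\}$ times the density of $G_W$. The rescaled ball $\mathcal K$ is bounded, so $\limsup\int_{\mathcal K}|\sigma_0|\le\varepsilon$. This proves (A.8).

*Step 5: from level sets to functions.* Let $f\in\mathcal V$ with $Ef^2\le1$. Its truncation at $\pm M$ is $f_M=-M+\int_{-M}^M1\{f>v\}\,dv$. For fixed $M$, (A.8) gives $Eg^*f_M=o(\sqrt\nu)$ uniformly in $f$. By Hölder's inequality,
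$$|Eg^*(f-f_M)|\le(E|g^*|^4)^{1/4}P(|f|>M)^{1/4}\le C\sqrt{\nu/M}.$$
Letting $M\to\infty$ proves (ii).

*Part (iii).* The coordinates of $F(W)$ lie in $\mathcal V$. So (i) and (A.4) show that $g$ is within $o(\sqrt\nu)$ of $g^*-\Pi g^*$ in $L^2(P)$. Coordinatewise, $f=\Pi g^*$ satisfies $\sum\pi f^2=\sum\pi fg^*$. By (ii) and (A.4), the right side is $o(\sqrt\nu)(Ef^2)^{1/2}$. Thus $Ef^2=o(\nu)$. $\square$

Let $E_\Delta$ denote expectation when $\theta$ is replaced by $\theta+\Delta$, while $g_k^*$ stays defined at $\theta$. The quantities $EZ$, $\Sigma$, and $H$ have derivatives of order $\nu$ in $\beta$. If $\sqrt{\bar\nu}|\Delta|\to0$, the replacement therefore changes $x$ by $o(1)$ and shifts $S(\cdot)$ by $o(1)$.

Along convergent subsequences, the versions of $g^*/\sqrt\nu$ at $\theta$ and at $\theta+\Delta$ thus converge jointly to the same variable $\psi(G)$. Together with Lemma A.2(iii) at $\theta+\Delta$, this gives
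$$\begin{gathered}E_\Delta|g_k(\theta+\Delta;Y_k)-g_k^*|^2=o(\nu_k),\qquad E_\Delta g_k^*=o(\sqrt{\nu_k}),\qquad E_\Delta|g_k^*|^4\le C\nu_k^2,\\ E_\Delta(g_k^*)^{\otimes2}=I_k+o(\nu_k),\qquad\operatorname{cov}_\Delta(g_k^*,X_k)=I_k+o(\nu_k).\end{gathered} \tag{A.12}$$
The sequence of cohorts was arbitrary. These relations are therefore uniform over typical cohorts and over $|\Delta|\le Mh_0$, for each fixed $M$. For all other cohorts, set $g_k^*=0$.

### A.4 *Proof of Theorem 2.1*

*Initial estimates.* Under (G1), $-\nabla^2l_k\ge c\nu_k\mathrm{Id}$ on $\mathbb B$. Also $\nabla l_k(\beta_k)=\sqrt{\nu_k}S_k$, and the third derivatives are $O(\nu_k)$. Hence
$$|\tilde\beta_k-\beta_k|\le\frac{C|S_k|}{\sqrt{\nu_k}},\qquad\big|\tilde\beta_k-\beta_k-\Sigma_k^{-1}\sqrt{\nu_k}S_k\big|\le\frac{C|S_k|^2}{\nu_k}. \tag{A.13}$$
The first bound follows from strong concavity. The second follows from Taylor's formula if the maximizer is interior. If it is on the boundary, the first bound forces $|S_k|\ge c\sqrt{\nu_k}$, and the second holds because its left side is bounded.

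By (A.3), cohorts violating (G1) have total weight $O(1/\bar\nu)$. The $S_k$ are independent and centered, so
$$\sum_kw_k|\tilde\beta_k-\beta_k|^2=O_p(1/\bar\nu),\qquad\theta^{(0)}-\theta=O_p(h_0).$$
The first relation gives $\tilde\tau_j-\tau_j=O_p(\bar\nu^{-1/2})$. By (C4), the heterogeneous covariates are found with probability tending to one. We may therefore analyze the procedure with the true partition.

*Expansion of $U$.* Put $\Psi=\sum_k(g_k^*-Eg_k^*)$. For non-random $\Delta=O(h_0)$, put
$$d_k=g_k(\theta+\Delta;Y_k)-g_k^*,\qquad R_\Delta=\sum_k(d_k-E_\Delta d_k).$$
Lemma A.1 and (A.12) give $\sum_kE_\Delta|d_k|^2=o(n)$. We also have $E_\Delta g_k^*-Eg_k^*=\int_0^1\operatorname{cov}_{t\Delta}(g_k^*,X_k)\Delta\,dt$. Using (A.12) and the bias bound of Lemma A.1,
$$U(\theta+\Delta)=\Psi-I\Delta+R_\Delta+o(n|\Delta|)+o(1), \tag{A.14}$$
where the last two terms are non-random and uniform.

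Fix $M$, and let $\mathcal G_s$ be the set of $\Delta$ with $\theta+\Delta\in h_s\mathbb Z^d$ and $|\Delta|\le(M+d)h_s$. Its size is bounded. We claim that
$$\max_{s\le s^*}\max_{\Delta\in\mathcal G_s}\frac{|R_\Delta|}{nh_s}=o_p(1),\qquad\max_{\Delta\in\mathcal G_0}\sum_k|d_k|^2=o_p(n). \tag{A.15}$$
In cohort $k$, the likelihood ratio satisfies
$$E_\Delta(dP/dP_\Delta)^2\le e^{C\nu_k|\Delta|^2},\qquad dP/dP_\Delta\le e^{C\nu_k|\Delta|}.$$

If $K\le\bar\nu$, then $s^*=0$ and $\Delta=O(n^{-1/2})$. For each grid point, both claims hold under $P_\Delta$. They transfer to $P$ because the likelihood ratio of the whole sample has bounded second moment.

If $K>\bar\nu$, then $\Delta=O(1/\bar\nu)$, and each cohort's likelihood ratio is bounded. So $\sum_kE|d_k|^2=o(n)$, which gives the second claim and $E|R_\Delta-ER_\Delta|^2=o(n)$. Moreover,
$$|ER_\Delta|\le C\sum_k(E_\Delta|d_k|^2)^{1/2}\sqrt{\nu_k}\,|\Delta|=o(n|\Delta|).$$
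Since $\sum_{s\le s^*}(nh_s^2)^{-1}\le C$, Chebyshev's inequality and a union bound prove (A.15).

*The iteration.* By (C1), $\sum_k\nu_k^2=o(n^2)$. So (A.12) gives $\sum_k(g_k^*)^{\otimes2}=I+o_p(n)$, and Lyapunov's theorem gives $I^{-1/2}\Psi\to_dN(0,\mathrm{Id})$. Since $\theta^{(0)}-\theta=O_p(h_0)$, (A.15) yields $\hat I=I+o_p(n)$. By (A.14) and (A.15), uniformly over $s\le s^*$ and $\Delta\in\mathcal G_s$,
$$\Delta+\hat I^{-1}U(\theta+\Delta)=I^{-1}\Psi+o_p(h_s). \tag{A.16}$$

For large $M$, with probability as close to one as desired, $|\theta^{(0)}-\theta|\le Mh_0$ and $|I^{-1}\Psi|\le Mh_{s^*}/4$. With probability tending to one, all the remainders in (A.16) are at most $Mh_s/4$. On these events, induction gives $|\theta^{(s)}-\theta|\le Mh_s$ for every $s\le s^*$. Applying (A.16) at $s^*$,
$$\check\theta-\theta=I^{-1}\Psi+o_p(n^{-1/2}).$$

With (C4), this proves (b). On the event of correct selection,
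$$\hat\theta_a-\theta_a=\hat I_{aa}^{-1}\{\hat I(\check\theta-\theta)\}_a=I_{aa}^{-1}\Psi_a+o_p(n^{-1/2}),$$
which proves the statements about $\hat\theta$.

Finally, whenever $\Sigma_k\ge c\nu_k\mathrm{Id}$, the same bound holds throughout $\mathbb B$ with a smaller constant, since the probabilities (2.2) change by bounded factors. Strong concavity then gives $|\hat\gamma_k-\gamma_k|\le C(|S_k|/\sqrt{\nu_k}+|\hat\theta-\theta|)$. With (A.3), this completes (a). Since $\nu_k/n\to0$, Taylor's formula gives, for the cohorts in (c),
$$\hat\gamma_k-\gamma_k=\Sigma_{k,WW}^{-1}(W_k-EW_k)+o_p(\nu_k^{-1/2}).$$
The central limit theorem completes (c). $\square$

### A.5 *Proof of Theorem 2.2*

Fix $u$ supported on $a$, and put $\Delta=u/\sqrt n$. We construct two product priors on the cohort-specific effects, supported within $o(\bar\nu^{-1/2})$ of the $\gamma_k$ uniformly in $k$. Let $Q_0$ and $Q_1$ be the resulting laws of the labels, with homogeneous effects $\theta$ and $\theta+\Delta$. We will show that
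$$1+\chi^2(Q_1,Q_0)\le\exp\{\Delta^\top I\Delta+o(1)\}. \tag{A.17}$$
The left side is a product of factors $1+\chi_k^2$. In cohorts that are not typical, leave $\gamma_k$ unchanged. Then $\log(1+\chi_k^2)\le C\nu_k|\Delta|^2$, and these terms sum to $o(1)$.

*The case $\bar\nu>\Lambda^2$.* Typical cohorts have $\nu_k\ge\Lambda^{3/2}$. So $z_k\to\infty$ and $I_k=J_k+o(\nu_k)$ uniformly. Use point masses at $\gamma_k$ and $\gamma_k-B_k^\top\Delta$. Expanding the cumulant generating function gives
$$\log(1+\chi_k^2)=\Delta^\top J_k\Delta+O(\nu_k|\Delta|^3),$$
and (A.17) follows.

*The case $\bar\nu\le\Lambda^2$.* Fix a typical cohort, and take $F$ from Lemma A.2(i). Let $\epsilon_n=(\log n)^{-5}$, and define $\tilde t$ by $\tilde t_j=(e^{\epsilon_nt_j}-1)/\epsilon_n$. If $t$ is a possible value of $W$, then $\tilde t\in\mathcal D$ and $|\tilde t-t|\le C\epsilon_n\nu^2$. Markov's inequality for polynomials bounds the derivatives of $F$ on $\mathcal D$ by $C(\log n)^3$. Hence $F(\tilde t)=F(t)+o(1)$.

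Expand
$$F(\tilde t)=\sum_{\alpha\in\mathcal A}b_\alpha e^{\alpha^\top t},\qquad\mathcal A=\epsilon_n\{0,\dots,D_1\}^q .$$
A polynomial of degree $D_1$ that is bounded by one on $[-1,1]^q$ has coefficients with absolute sum at most $C^{D_1}$, as its Chebyshev expansion shows. Therefore
$$\sum_\alpha|b_\alpha|\le(C/\epsilon_n)^{D_1}\log n=n^{o(1)} .$$
In particular, $|\mathcal A|^{-1}-\Delta^\top b_\alpha>0$ for all $\alpha$ when $n$ is large.

Let the two priors give $\gamma+\alpha$ masses proportional to
$$|\mathcal A|^{-1}Ee^{\alpha^\top W}\qquad\text{and}\qquad(|\mathcal A|^{-1}-\Delta^\top b_\alpha)\,Ee^{\Delta^\top X+\alpha^\top W}.$$
All shifts satisfy $|\alpha|\le C(\log n)^{-4}=o(\bar\nu^{-1/2})$. Put $r(t)=|\mathcal A|^{-1}\sum_\alpha e^{\alpha^\top t}$, which is $1+O\{(\log n)^{-3}\}$ on the range of $W$. In this cohort,
$$Q_0(y)\propto P(y)\,r(W),\qquad Q_1(y)\propto P(y)\,e^{\Delta^\top X}\{r(W)-\Delta^\top F(\tilde W)\}.$$
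Their ratio is proportional to
$$e^{\Delta^\top X}\{1-\Delta^\top F(\tilde W)/r(W)\}=1+\Delta^\top\{X-F(W)\}+o(|\Delta|),$$
uniformly in $y$. This expression is $1+o(1)$, and so is $Q_0/P$. By Lemma A.2(i) and (A.12),
$$\chi_k^2\le\Delta^\top I_k\Delta+o(\nu_k|\Delta|^2).$$
Summing over cohorts proves (A.17).

*Part (a).* Regularity along every local sequence implies convergence uniformly over the supports of the priors. Replace $u$ by $tu$. Then $\sqrt n(\theta_a^\dagger-\theta_a)$ converges to $N(0,V)$ under $Q_0$ and to $N(tu_a,V)$ under $Q_1$.

Apply the inequality $(E_1f-E_0f)^2\le\chi^2\operatorname{var}_0f$ to truncations of $v^\top\sqrt n(\theta_a^\dagger-\theta_a)$. Let $n$, and then the truncation level, tend to infinity. This gives
$$t^2(v^\top u_a)^2\le\{\exp(t^2u_a^\top I_\infty u_a)-1\}\,v^\top Vv .$$
Letting $t\to0$ yields $(v^\top u_a)^2\le(u_a^\top I_\infty u_a)(v^\top Vv)$ for all $u_a$ and $v$. Thus $I_\infty$ is non-singular and $V\ge I_\infty^{-1}$.

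A local sequence preserves (C3) and (C4). It changes $x$ by $o(1)$ uniformly over typical cohorts, and so changes $I$ by $o(n)$. The set $\Omega_n$ does not depend on the coefficients. Theorem 2.1 therefore applies along every local sequence, and $\hat\theta_a$ is regular with variance $I_\infty^{-1}$.

*Part (b).* Take $|u|>2M$. By (A.17), the total variation distance between $Q_0$ and $Q_1$ tends to zero. An estimate cannot be within $M/\sqrt n$ of both $\theta_a$ and $\theta_a+\Delta_a$. Its error probability is thus at least $1/2-o(1)$ under one of the mixtures, and hence at some support point of the corresponding prior. These points form a local sequence. $\square$

### A.6 *Proof of Corollary 2.1*

The matrix $E\psi_x(G)^{\otimes2}$ is uniformly continuous in $x$, including at $z=\pm\infty$. Hence (2.6) implies $I=J+o(n)$, and the last condition of the corollary implies $I=o(n)$. In the first case $J\ge cn\,\mathrm{Id}$, so Theorem 2.1 applies along every local sequence and gives the oracle property.

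Suppose that (2.6) fails. For some $M>0$, along a subsequence, typical cohorts with $z_k\le M$ have total weight bounded away from zero. For these cohorts, (3.1) and $\beta_k^\top\Sigma_k\beta_k\ge c\nu_k$ give $I_k\le\Phi(CM)J_k$.

Pass to a further subsequence on which $I_{aa}/n\to I_\infty$ and $J_{aa}/n\to J_\infty$. Then $J_\infty-I_\infty$ is positive definite. An estimator with the oracle property would be regular with variance $J_\infty^{-1}$, contradicting Theorem 2.2(a). $\square$

## References

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *Journal of the Royal Statistical Society Series B* **32**, 283–301.

Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bonhomme, S. (2012). Functional differencing. *Econometrica* **80**, 1337–1385.

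Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, revised 2026.

Cai, T., Liu, M. and Xia, Y. (2022). Individual data protected integrative regression analysis of high-dimensional heterogeneous data. *Journal of the American Statistical Association* **117**, 2105–2119.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* **78**, 159–168.

Cheng, X., Lu, W. and Liu, M. (2015). Identification of homogeneous and heterogeneous variables in pooled cohort studies. *Biometrics* **71**, 397–403.

Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.

Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* **72**, 1295–1319.

Hayashi, M. (2008). Second-order asymptotics in fixed-length source coding and intrinsic randomness. *IEEE Transactions on Information Theory* **54**, 4619–4637.

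Impagliazzo, R. and Naor, M. (1996). Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology* **9**, 199–216.

Kroó, A. and Swetits, J. J. (1992). On density of interpolation points, a Kadec-type theorem, and Saff's principle of contamination in $L_p$-approximation. *Constructive Approximation* **8**, 87–103.

Li, H., Lindsay, B. G. and Waterman, R. P. (2003). Efficiency of projected score methods in rectangular array asymptotics. *Journal of the Royal Statistical Society Series B* **65**, 191–208.

Liu, M., Lu, W., Krogh, V., Hallmans, G., Clendenen, T. V. and Zeleniuch-Jacquotte, A. (2013). Estimation and selection of complex covariate effects in pooled nested case–control studies with heterogeneity. *Biostatistics* **14**, 682–694.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**, 1–32.

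Prentice, R. L. (1986). On the design of synthetic case-control studies. *Biometrics* **42**, 301–310.

Sartori, N. (2003). Modified profile likelihoods in models with stratum nuisance parameters. *Biometrika* **90**, 533–549.

Small, C. G. and McLeish, D. L. (1989). Projection as a method for increasing sensitivity and eliminating nuisance parameters. *Biometrika* **76**, 693–703.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Wang, H. and Leng, C. (2007). Unified LASSO estimation by least squares approximation. *Journal of the American Statistical Association* **102**, 1039–1048.

Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* **83**, 1–13.

Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics* **159**, 177–184.
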